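\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathsf{E}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Feedback from the Stronger Receiver Can Increase the Sum-Capacity of a Broadcast Channel When Feedback from the Weaker One Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without feedback, the sum-capacity of a less-noisy discrete memoryless broadcast channel is attained by serving only the stronger receiver. We show that whether feedback changes this depends on who sends it. Suppose that the weaker receiver has positive capacity and that the stronger one has a capacity-achieving input of full support. Unless the channel is physically degraded, feedback of any positive rate from the stronger receiver then increases the sum-capacity, and we find the exact slope of the capacity region at this receiver's corner. In contrast, if the outputs are conditionally independent and satisfy an order-$2$ R\'enyi strengthening of the less-noisy condition, even perfect feedback from the weaker receiver leaves the sum-capacity unchanged. Binary symmetric channels with independent noises and crossover probabilities $0<p_2<p_1<1/2$ satisfy this condition when $(1-2p_2)^2\ge 2(1-2p_1)^2$.
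\end{abstract}

\section{Introduction}
Feedback is useless on physically degraded discrete memoryless broadcast channels (DMBCs) \cite{elgamal}, but it helps on others \cite{dueck,kramer,sw,vp}. Wu and Wigger \cite{ww13,ww16} showed that on a strictly less-noisy DMBC, any positive feedback rate from the weaker receiver improves the boundary points at which both rates are positive and an enhancement outer bound is not met. This leaves out the corner where only the stronger receiver is served. That corner is where the no-feedback sum-capacity is attained, and the superposition regions of \cite[Thm.~1]{ww13} and \cite[Cor.~1]{ww16} never exceed its sum-rate.\footnote{The second region in \cite[Thm.~2]{ww13}, stated there without a full proof, cannot be correct as printed. Take constant $U$ and $Q$, $\tilde Y=Y_1$, perfect feedback, and the binary symmetric channel with $p_1=0.1$, $p_2=0.05$. The region then contains a pair with $R_2$ above the single-user capacity. We do not use it.}

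We ask whether this is a limitation of those schemes or of the feedback link they use. For a sufficiently noisy weaker receiver and conditionally independent outputs, we prove that it is the link: no scheme can use it to increase the sum-capacity. Under a mild condition on the channel, a single low-rate feedback message from the \emph{stronger} receiver does increase it. That message even achieves the slope of the Ozarow--Leung outer bound \cite{ol} at the corner.

For Gaussian channels, feedback from one receiver is known to enlarge the capacity region \cite{bhaskaran}, and passive feedback stops helping once it is too noisy \cite{ravi}. The converse in \cite{ravi} relies on the feedback noise, whereas ours allows perfect feedback. Semideterministic channels are treated in \cite{bw}. For erasure channels, the feedback capacity region is known when both receivers learn all erasure events \cite{wang,gt}; here they do not. To our knowledge, none of these works gives the corner slope of a general DMBC or a sum-capacity converse of the kind below.

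Our scheme uses the idea of \cite{ww13} to forward one receiver's outputs to the other. In \cite{ww13} they travel in the spare rate that the stronger receiver has when decoding the cloud center. In the opposite direction there is no spare rate, and we use the feedback to create some. As in posterior matching \cite{sf}, we keep each input independent of the stronger receiver's past outputs. The input can nevertheless be correlated with the weaker receiver's past outputs, and the sign of this correlation carries information.

We end with notation. Logarithms are natural. For an input pmf $P$ and a channel $W$, the output pmf is $PW$. We write $D$ for relative entropy and, for $\alpha>1$,
\[
D_\alpha(P\|P'):=\frac1{\alpha-1}\log\sum_x P(x)^\alpha P'(x)^{1-\alpha}.
\]

\section{Channel Model}
The DMBC has finite alphabets $\mathcal X,\cY_1,\cY_2$, each with at least two elements, and law $P_{Y_1Y_2|X}$. Its marginal channels $W_1,W_2$ have capacities $C_1,C_2$, and we assume throughout that $C_1>0$. The outputs are \emph{conditionally independent} if $P_{Y_1Y_2|X}=W_1W_2$.

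The model is that of \cite{ww16}. Independent uniform messages $M_1,M_2$ of rates $R_1,R_2$ are sent in $N$ channel uses. After use $t$, Receiver~$i$ sends the transmitter a symbol $V_{i,t}\in\mathcal V_{i,t}$ computed from $Y_i^t$, where
\[
\textstyle\prod_{t=1}^N|\mathcal V_{i,t}|\le e^{Nr_i}.
\]
The input $X_t$ is a function of the messages and of the earlier feedback symbols. Receiver~$i$ decodes $M_i$ from $Y_i^N$. We denote by $\cC(r_1,r_2)$ the closure of the set of rate pairs achievable with vanishing average error probability, and write $r_i=\infty$ for perfect feedback. The setup of \cite{ww13} is $\cC(r_1,0)$.

The DMBC is \emph{less-noisy} if $I(U;Y_1)\le I(U;Y_2)$ for all $P_{UX}$. Then $\cC(0,0)$ is the union over $P_{UX}$ of the regions
\begin{equation}\label{nofb}
R_1\le I(U;Y_1),\qquad R_2\le I(X;Y_2|U),
\end{equation}
and its sum-capacity is $C_2$ \cite[Ch.~5]{egk}. It is \emph{physically degraded} if $X-Y_2-Y_1$ is a Markov chain for every input pmf.

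Let $\cE$ be the capacity region of the enhanced channel in which Receiver~1 observes $(Y_1,Y_2)$. With or without feedback, $\cE$ is the union over $P_{UX}$ of the regions
\begin{equation}\label{enh}
R_1\le I(X;Y_1Y_2|U),\qquad R_2\le I(U;Y_2),
\end{equation}
by \cite{elgamal}. Hence $\cC(\infty,\infty)\subseteq\cE$, as in \cite{ol}. (The enhancement in \cite{ww13} goes in the other direction.)

\begin{Definition}
The \emph{price} of a rate region $\mathcal R$ is
\[
\pi(\mathcal R):=\inf\Big\{\frac{C_2-R_2}{R_1}:(R_1,R_2)\in\mathcal R,\ R_1>0\Big\}.
\]
We abbreviate $\pi(\cC(r_1,r_2))$ to $\pi(r_1,r_2)$.
\end{Definition}

By convexity, $-\pi(r_1,r_2)$ is the slope of the boundary at $(0,C_2)$. Thus the price is the rate that Receiver~2 gives up per unit of rate for Receiver~1, when $R_1$ is small. The sum-capacity exceeds $C_2$ if and only if the price is below~$1$.

\begin{Remark}\label{rem:ts}
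Time-sharing with $(0,C_2)$ scales down the feedback rates and preserves the ratio $(C_2-R_2)/R_1$. So $\pi(r_1,r_2)$ depends only on which of $r_1,r_2$ are positive.
\end{Remark}

\section{Main Results}
We begin with feedback from Receiver~2. The first theorem does not assume that the DMBC is less-noisy.

\begin{Theorem}\label{th1}
Suppose that some input pmf $P^*$ achieves $C_2$ and satisfies
\begin{equation}\label{cond}
I(X;Y_1)>0\quad\text{and}\quad I(X;Y_1|Y_2)>0.
\end{equation}
Then there is a $\gamma_0>0$, depending only on the channel, such that for all $r_2>0$ and $\gamma:=\gamma_0\min\{1,r_2/\log|\cY_2|\}$,
\begin{equation}\label{sandwich}
(1-\gamma)\,(0,C_2)+\gamma\,\cE\ \subseteq\ \cC(0,r_2)\ \subseteq\ \cE .
\end{equation}
One feedback message suffices. Consequently,
\begin{equation}\label{price}
\pi(r_1,r_2)=\pi(\cE)<1\quad\text{for all } r_1\ge0,\ r_2>0.
\end{equation}
If $P^*$ has full support, then
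\begin{equation}\label{formula}
\pi(\cE)=\inf_{P_X:\,I(X;Y_1Y_2)>0}\ \frac{I(X;Y_2)}{I(X;Y_1Y_2)}.
\end{equation}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:ach}.
\end{proof}

\begin{Corollary}
Consider a less-noisy DMBC for which an input of full support achieves $C_2$, for example one with binary input. Feedback of any positive rate from Receiver~2 increases the sum-capacity if and only if the DMBC is not physically degraded.
\end{Corollary}
\begin{proof}
Under an input of full support, $I(X;Y_1)>0$ because $C_1>0$, and $I(X;Y_1|Y_2)=0$ exactly when the DMBC is physically degraded. Apply Theorem~\ref{th1} in one case and \cite{elgamal} in the other.
\end{proof}

We turn to feedback from Receiver~1.

\begin{Definition}
For $\alpha>1$, a DMBC is \emph{$\alpha$-less-noisy} if all input pmfs $P,P'$ satisfy
\begin{equation}\label{aln}
D_\alpha(PW_1\|P'W_1)\le D(PW_2\|P'W_2).
\end{equation}
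\end{Definition}
With $D$ in place of $D_\alpha$, this is the usual less-noisy condition.

\begin{Theorem}\label{th2}
For an $\alpha$-less-noisy DMBC with conditionally independent outputs, every pair in $\cC(\infty,0)$ satisfies
\begin{equation}\label{conv}
(\alpha-1)R_1+R_2\le C_2.
\end{equation}
In particular, if $\alpha\ge2$, the sum-capacity with feedback from Receiver~1 alone is $C_2$ at every feedback rate.
\end{Theorem}
\begin{proof}
See Section~\ref{sec:conv}.
\end{proof}

\begin{Remark}
For any $W_2$, a noisy enough degradation $W_1=W_2\Lambda$ is $2$-less-noisy. Let $u_z$ and $l_z>0$ be the maximum and minimum of $\Lambda(z|y)$ over $y$. It suffices that $\sum_z(u_z-l_z)^2/l_z\le2$. Indeed, let $d$ be the total variation distance between $PW_2$ and $P'W_2$. Then $|PW_1(z)-P'W_1(z)|\le d(u_z-l_z)$, so the left side of \eqref{aln} is at most $\chi^2(PW_1\|P'W_1)\le2d^2$. Pinsker's inequality gives \eqref{aln}.
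\end{Remark}

The next two theorems cover the channels that serve as examples in \cite{ww13}.

\begin{Theorem}\label{th3}
Consider the binary symmetric BC with independent noises and crossover probabilities $0<p_2<p_1<1/2$. Put
\[
\theta_i:=1-2p_i,\quad \alpha:=\frac{\theta_2^2}{\theta_1^2},\quad d_i:=\theta_i\log\frac{1-p_i}{p_i}.
\]
\begin{enumerate}
\item Without feedback, $\pi(0,0)=\alpha$.
\item For all $r_1\ge0$, we have $\alpha-1\le\pi(r_1,0)\le\alpha$.
\item For all $r_1\ge 0$ and $r_2>0$, we have $\pi(r_1,r_2)=\frac{d_2}{d_1+d_2}$.
\item For each $p_2$ there is a threshold $p^*$ with
\[
p_2<p^*\le\tfrac12\big(1-\theta_2/\sqrt2\big)
\]
such that feedback of any positive rate from Receiver~1 alone increases the sum-capacity if $p_1<p^*$, and does not if $p_1>p^*$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{th4}
Consider the binary erasure BC with independent erasures of probabilities $0<\delta_2<\delta_1<1$.
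\begin{enumerate}
\item For all $r_1\ge0$ and $r_2>0$, the boundary of $\cC(r_1,r_2)$ contains a segment of positive length that starts at $(0,C_2)$ and lies on the line
\begin{equation}\label{line}
\frac{R_1}{1-\delta_1\delta_2}+\frac{R_2}{1-\delta_2}=\log2 .
\end{equation}
\item If $1-\delta_1\le(1-\delta_2)/4$, the sum-capacity of $\cC(\infty,0)$ is $C_2$.
\item For each $\delta_2$ there is a threshold $\delta^*$ with $\delta_2<\delta^*\le(3+\delta_2)/4$ such that feedback of any positive rate from Receiver~1 alone increases the sum-capacity if $\delta_1<\delta^*$, and does not if $\delta_1>\delta^*$.
\end{enumerate}
\end{Theorem}
\begin{proof}[Proof of Theorems \ref{th3} and \ref{th4}]
See Section~\ref{sec:bin}.
\end{proof}
We do not determine the exact values of $p^*$ and $\delta^*$.

\begin{Example}
The channels plotted in \cite[Fig.~2]{ww13} have $p_2=0.1$. For $p_1=0.3$, the price is $4$ without feedback and at least $3$ with perfect feedback from Receiver~1. It drops to about $0.838$ with any feedback from Receiver~2. For $p_1=0.25$, the three numbers are $2.56$, $1.56$ and about $0.762$. On both channels, only Receiver~2's feedback can increase the sum-capacity. As $p_1\to1/2$, the price with Receiver~1's feedback tends to infinity, while the price with Receiver~2's feedback stays below~$1$.
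\end{Example}

\section{Proof of Theorem \ref{th1}}\label{sec:ach}
We first construct a signal that Receiver~1 can detect and that costs Receiver~2 nothing. We then use it to forward Receiver~2's outputs.

\subsection{A signal spread over two channel uses}
Let $X\sim P^*$ have outputs $(Y_1,Y_2)$, and put $Q^*:=P^*W_2$. By \eqref{cond}, there are $y^\circ,y^\bullet\in\cY_1$ for which the functions
\begin{align*}
g(x)&:=W_1(y^\circ|x)-\Pr(Y_1=y^\circ),\\
h(x,y)&:=\Pr(Y_1=y^\bullet|X=x,Y_2=y)\\
&\qquad-\Pr(Y_1=y^\bullet|Y_2=y)
\end{align*}
satisfy $\eta:=\E[g(X)^2]\,\E[h(X,Y_2)^2]>0$. We set $h=0$ on pairs of probability zero. For $s\in\{-1,1\}$, define
\[
\kappa_s(x'|x,y):=P^*(x')\big(1+s\,h(x,y)\,g(x')\big).
\]
This is a pmf in $x'$, because $|g|,|h|\le1$ and $\E g(X)=0$. Send $X'\sim\kappa_s(\cdot|X,Y_2)$ in a second channel use, and call the outputs $(Y_1',Y_2')$.

\begin{Lemma}\label{lem:sign}
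For each $s$, the input $X'$ has pmf $P^*$ and is independent of $Y_2$. The channel from $s$ to $(Y_1,Y_1')$ has capacity at least $2\eta^2$.
\end{Lemma}
\begin{proof}
The first claim follows from $\E[h(X,Y_2)|Y_2]=0$. For the second, note that
\[
\E[\mathbf 1\{Y_1=y^\bullet\}h(X,Y_2)]=\E[h(X,Y_2)^2]
\]
and $\sum_{x'}P^*(x')g(x')W_1(y^\circ|x')=\E[g(X)^2]$. Hence, under $s$,
\[
\Pr(Y_1=y^\bullet,Y_1'=y^\circ)=\Pr(Y_1=y^\bullet)\Pr(Y_1=y^\circ)+s\eta .
\]
Take $s$ uniform and apply Pinsker's inequality.
\end{proof}

\subsection{Scheme}
Fix an integer $\nu$ with $2\nu\eta^2>\log|\cY_2|$, and put
\begin{equation}\label{gamma0}
\gamma_0:=1/(1+2\nu).
\end{equation}
Let $(R_1^{\rm E},R_2^{\rm E})$ be achievable on the enhanced channel without feedback, and let $\epsilon>0$. There are three phases, of lengths $m$, $n$ and $n$, where $n:=\nu m$.

\textit{1) Codebook generation:}
We use three codes.
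\begin{itemize}
\item The first is a length-$m$ code for the enhanced channel with rates $(R_1^{\rm E},R_2^{\rm E})$ and vanishing error probability.
\item The second is a length-$n$ code $\{s^n(j):j\in\cY_2^m\}$ for the channel of Lemma~\ref{lem:sign}, with vanishing maximal error probability. It exists by the choice of $\nu$.
\item The third is a random code for a further message $M'$ to Receiver~2, with $\lceil e^{2n(C_2-\epsilon)}\rceil$ values. Independently for each value $k$ and each $t\le n$, draw $x_t(k)\sim P^*$. Given $x_t(k)$, draw $x'_t(k,s,y)\sim\kappa_s(\cdot|x_t(k),y)$ independently for all $s\in\{-1,1\}$ and $y\in\cY_2$.
\end{itemize}

\textit{2) Transmitter:}
In Phase~1 it uses the first code. Let $J\in\cY_2^m$ be Receiver~2's outputs in this phase. In Phase~2 it sends $x_t(M')$, $t=1,\dots,n$, and Receiver~2 observes $y^n$. Receiver~2 then feeds back $(J,y^n)$, which is the only feedback message. In Phase~3 the transmitter sends
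\[
x'_t\big(M',s_t(J),y_t\big),\qquad t=1,\dots,n,
\]
and Receiver~2 observes $y'^n$.

\textit{3) Receiver 1:}
It pairs its $t$-th outputs of Phases~2 and~3 and decodes $J$ with the second code. It now has both output sequences of Phase~1, and it applies its decoder of the first code.

\textit{4) Receiver 2:}
It applies its decoder of the first code to $J$. Knowing $J$, it also knows $s_t:=s_t(J)$. It looks for a unique $k$ such that
\[
\Lambda_k:=\prod_{t=1}^n\frac{W_2(y_t|x_t(k))\,W_2(y'_t|x'_t(k,s_t,y_t))}{Q^*(y_t)\,Q^*(y'_t)}
\]
is at least $e^{2n(C_2-\epsilon/2)}$.

\textit{5) Analysis:}
Condition on Phase~1 and on $M'$, and average over the third code. The $n$ pairs of channel uses are then independent, and the $t$-th pair has the law of Lemma~\ref{lem:sign} with $s=s_t$. So Receiver~1 sees exactly the memoryless channel for which the second code was designed. It recovers $J$ with probability tending to one.

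By Lemma~\ref{lem:sign}, the inputs of Phase~2 are i.i.d.\ $P^*$, and so are those of Phase~3. The law of large numbers, applied to each phase, gives $\frac1{2n}\log\Lambda_{M'}\to C_2$ in probability, uniformly in $J$.

For $k\ne M'$, codeword $k$ is independent of the outputs. By the first claim of Lemma~\ref{lem:sign},
\[
\sum_{x,x'}P^*(x)W_2(y|x)\kappa_s(x'|x,y)W_2(y'|x')=Q^*(y)Q^*(y').
\]
Hence $\Lambda_k$ has conditional mean one given the outputs. By Markov's inequality and the union bound, some wrong $k$ passes the test with probability at most $e^{-n\epsilon}$.

The total error probability therefore vanishes on average, and so also for some realization of the third code. Letting $\epsilon\to0$, we achieve
\[
\gamma_0(R_1^{\rm E},R_2^{\rm E})+(1-\gamma_0)(0,C_2)
\]
with feedback rate at most $\log|\cY_2|$. Time-sharing with $(0,C_2)$ gives the first inclusion in \eqref{sandwich}. The second is the outer bound.

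\subsection{The price}
A contraction toward $(0,C_2)$ does not change the price of a region. So \eqref{sandwich} and $\cC(r_1,r_2)\subseteq\cE$ give the equality in \eqref{price}. Under $P^*$, the pair $(I(X;Y_1Y_2),0)$ lies in $\cE$, and $I(X;Y_1Y_2)>C_2$ by \eqref{cond}. Hence $\pi(\cE)<1$.

Let $\lambda$ be the infimum in \eqref{formula}. For every $P_{UX}$,
\[
C_2-I(U;Y_2)\ge I(X;Y_2|U)\ge\lambda I(X;Y_1Y_2|U),
\]
so $\pi(\cE)\ge\lambda$. Conversely, let $P^*$ have full support and let $P$ be any input pmf. Choose $\epsilon\in(0,1)$ with $\epsilon P\le P^*$. With probability $\epsilon$, let $U$ be a special symbol and draw $X\sim P$. Otherwise draw $X\sim(P^*-\epsilon P)/(1-\epsilon)$ and let $U=X$. Then $X\sim P^*$, and \eqref{enh} gives the pair
\[
\big(\epsilon I_P(X;Y_1Y_2),\ C_2-\epsilon I_P(X;Y_2)\big).
\]
This proves \eqref{formula}.

\section{Proof of Theorem \ref{th2}}\label{sec:conv}
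We derive an outer bound with a penalty $F$ for making the inputs depend on Receiver~1's noise. We then show that the penalty outweighs the benefit. A similar penalty, also obtained from the Csisz\'ar sum identity, appears in the relay-channel bound of \cite{egn}.

\subsection{An outer bound}
\begin{Lemma}\label{lem:outer}
Let the outputs be conditionally independent, let $(R_1,R_2)\in\cC(\infty,0)$, and let $\epsilon>0$. There are finite-valued $(A,B,X,Y_1,Y_2)$ with $P_{Y_1|AX}=W_1$ and $P_{Y_2|ABX}=W_2$ such that, with $F:=I(B;Y_1|AX)$,
\begin{subequations}
\begin{align}
R_1-\epsilon&\le I(A;Y_1),\label{o1}\\
R_2-\epsilon&\le I(X;Y_2)-F,\label{o2}\\
R_2-\epsilon&\le I(X;Y_2|A)-F\nonumber\\
&\quad+I(B;Y_1|A)-I(B;Y_2|A).\label{o3}
\end{align}
\end{subequations}
\end{Lemma}
\begin{proof}
Put $M:=(M_1,M_2)$, $A_t:=(M_1,Y_1^{t-1})$ and $B_t:=(Y_{2,t+1},\dots,Y_{2,N})$. The input $X_t$ is a function of $(M_2,A_t)$, and $P_{Y_{1,t}|M_2A_t}=W_1(\cdot|X_t)$. Since $Y_2$ is not fed back and the outputs are conditionally independent, $Y_2^N$ has law $\prod_tW_2(\cdot|X_t)$ given $(M,Y_1^N)$.

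For any random variable $Z$, the Csisz\'ar sum identity \cite[Ch.~2]{egk} states that
\[
\sum_tI(Y_1^{t-1};Y_{2,t}|Z,B_t)=\sum_tI(B_t;Y_{1,t}|Z,Y_1^{t-1}).
\]
Expand $H(Y_2^N|Z)=\sum_tH(Y_{2,t}|Z,B_t)$ and apply the identity. For $Z=M_1$ this gives
\begin{equation}\label{h1}
H(Y_2^N|M_1)=\sum_t\big[H(Y_{2,t}|A_tB_t)+I(B_t;Y_{1,t}|A_t)\big].
\end{equation}
For $Z=M$ it gives
\begin{align}
H(Y_2^N|M)&=\sum_t\big[H(Y_{2,t}|X_t)+I(B_t;Y_{1,t}|M_2A_t)\big]\nonumber\\
&\ge\sum_t\big[H(Y_{2,t}|X_t)+I(B_t;Y_{1,t}|A_tX_t)\big].\label{h2}
\end{align}
The inequality holds because $H(Y_{1,t}|M_2A_t)=H(Y_{1,t}|A_tX_t)$ and $X_t$ is a function of $(M_2,A_t)$.

Take a code with rates close to $(R_1,R_2)$ and small error probability. By Fano's inequality,
\begin{align*}
N(R_1-\epsilon)&\le I(M_1;Y_1^N)\le\textstyle\sum_tI(A_t;Y_{1,t}),\\
N(R_2-\epsilon)&\le H(Y_2^N|M_1)-H(Y_2^N|M).
\end{align*}
Let $T$ be an independent uniform time index. Put $A:=(T,A_T)$, $B:=B_T$, $X:=X_T$ and $Y_i:=Y_{i,T}$. The first line gives \eqref{o1}. The second line, \eqref{h2} and $H(Y_2^N|M_1)\le NH(Y_2)$ give \eqref{o2}. Finally, \eqref{h1} and \eqref{h2} give \eqref{o3}, since
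\[
H(Y_2|AB)-H(Y_2|X)=I(X;Y_2|A)-I(B;Y_2|A).\qedhere
\]
\end{proof}

\subsection{Eliminating the auxiliaries}
Put $K:=\alpha/(\alpha-1)$. For each value $a$ of $A$, define
\begin{align*}
G_a&:=I(B;Y_1|A=a)-I(B;Y_2|A=a)\\
&\qquad-K\,I(B;Y_1|X,A=a).
\end{align*}
Adding $K-1$ times \eqref{o2} to \eqref{o3} yields
\begin{equation}\label{comb}
K(R_2-\epsilon)\le K\,I(X;Y_2)-I(A;Y_2)+\E[G_A].
\end{equation}

We first bound $G_a$. Let $P_a$ and $P_{ab}$ be the pmfs of $X$ given $A=a$ and given $(A,B)=(a,b)$. Let $Q_{ab}$ be the pmf of $Y_1$ given $(a,b)$. With $\E_b$ denoting the average over $B$ given $A=a$,
\begin{align*}
I(B;Y_1|A=a)&=\E_b\,D(Q_{ab}\|P_aW_1),\\
I(B;Y_2|A=a)&=\E_b\,D(P_{ab}W_2\|P_aW_2),\\
I(B;Y_1|X,A=a)&\ge\E_b\,D(Q_{ab}\|P_{ab}W_1).
\end{align*}
The last line uses $P_{Y_1|AX}=W_1$ and the convexity of $D$.

For pmfs $Q\ll S\ll S'$, the Donsker--Varadhan inequality gives
\[
(\alpha-1)\E_Q\log\frac S{S'}\le D(Q\|S)+(\alpha-1)D_\alpha(S\|S').
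\]
Equivalently, $D(Q\|S')\le K\,D(Q\|S)+D_\alpha(S\|S')$. Take $Q=Q_{ab}$, $S=P_{ab}W_1$ and $S'=P_aW_1$ to obtain
\begin{equation}\label{Ga}
G_a\le\E_b\big[D_\alpha(P_{ab}W_1\|P_aW_1)-D(P_{ab}W_2\|P_aW_2)\big].
\end{equation}
So far we have not used \eqref{aln}. It now gives $G_a\le0$.

We next show that \eqref{aln} implies
\begin{equation}\label{sdpi}
\alpha I(A;Y_1)\le I(A;Y_2)\quad\text{for every }P_{AX},
\end{equation}
using the concavity argument of \cite{vandijk}. Let $P'$ have full support and let $v$ be a vector whose entries sum to zero. Put
\[
\chi_i:=\sum_y\frac{(vW_i)(y)^2}{(P'W_i)(y)},
\]
where the sum is over outputs of positive probability. Expanding \eqref{aln} to second order along $P=P'+\epsilon v$ gives $\alpha\chi_1\le\chi_2$. The second derivative of $H(PW_i)$ along $v$ is $-\chi_i$. Hence $H(PW_2)-\alpha H(PW_1)$ is concave in $P$, and Jensen's inequality gives \eqref{sdpi}.

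Combining \eqref{o1}, \eqref{comb} and \eqref{sdpi},
\[
K(R_2-\epsilon)\le KC_2-\alpha(R_1-\epsilon).
\]
Divide by $K$ and let $\epsilon\to0$ to obtain \eqref{conv}.

\section{Proofs of Theorems \ref{th3} and \ref{th4}}\label{sec:bin}
\subsection{A two-point inequality}
Let $\mathsf B_x$ be the pmf on $\{-1,1\}$ with mean $x$. The following inequality resembles hypercontractivity in its R\'enyi form \cite[Sec.~3.2.3]{rs}, but its reference measure is arbitrary. We prove it by Gross's method of differentiating along the noise semigroup \cite{gross}.

\begin{Lemma}\label{lem:two}
For $x,y\in(-1,1)$ and $\alpha>1$,
\[
D_\alpha\big(\mathsf B_{x/\sqrt\alpha}\,\big\|\,\mathsf B_{y/\sqrt\alpha}\big)\le D(\mathsf B_x\|\mathsf B_y).
\]
\end{Lemma}
\begin{proof}
By symmetry, assume $x>y$. Let $\Phi(t)$ be the left side at $\alpha=e^{2t}$. It tends to the right side as $t\downarrow0$, so it suffices to show $\Phi'(t)\le0$ for $t>0$.

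Define $a,b$ by $\tanh a=e^{-t}x$ and $\tanh b=e^{-t}y$. Put
\[
\Delta:=a-b>0,\quad v:=(\alpha-1)\Delta,\quad w:=\alpha\Delta,
\]
and $c:=a+v=b+w$. With $L:=\log\cosh$,
\[
\Phi=\frac{L(c)-L(a)}{\alpha-1}-L(a)+L(b).
\]
For this $c$ and for $z>0$, define
\begin{align*}
\tau(z)&:=\int_0^1(1-s)\sech^2(c-sz)\,ds,\\
\sigma(z)&:=\frac1{\cosh c}\int_0^1s\cosh(c-2sz)\,ds,\\
\varphi(z)&:=-\frac{\sinh z\,\sinh(c-z)}{z\cosh c}=-\int_0^1\frac{\sinh(c-2sz)}{\cosh c}\,ds.
\end{align*}
Thus $\varphi'=2\sigma$, and by Taylor's formula
\[
z^2\tau(z)=L(c-z)-L(c)+z\tanh c .
\]
The partial derivatives of $\Phi$ as a function of $(\alpha,a,b)$ are
\begin{gather*}
\partial_\alpha\Phi=\Delta^2\tau(v),\qquad \partial_a\Phi=\tfrac wv(\tanh c-\tanh a),\\
\partial_b\Phi=\tanh b-\tanh c.
\end{gather*}
Moreover $\dot\alpha=2\alpha$, $\dot a=-\sinh a\cosh a$ and $\dot b=-\sinh b\cosh b$. Since $w-v=\Delta$, we get
\begin{align*}
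\Phi'(t)&=2\alpha\Delta^2\tau(v)+w\varphi(v)-w\varphi(w)\\
&=2\alpha\Delta\int_v^w\big(\tau(v)-\sigma(u)\big)\,du .
\end{align*}
It remains to prove $\tau(v)\le\sigma(u)$ for $0<v\le u$.

First, $\tau(z)\le\sigma(z)$ for every $z>0$. Both $z^2\tau$ and $z^2\sigma$ vanish at zero, and
\[
(z^2\tau)'=\frac{\sinh z}{\cosh c\,\cosh(c-z)},\quad (z^2\sigma)'=\frac{z\cosh(c-2z)}{\cosh c}.
\]
The first derivative is at most the second, because
\begin{align*}
\cosh(c-z)\cosh(c-2z)&=\tfrac12\big(\cosh(2c-3z)+\cosh z\big)\\
&\ge\cosh^2(z/2)\ \ge\ \frac{\sinh z}{z}.
\end{align*}

Second, if $c>0$, then $\tau$ is nondecreasing on $(0,c]$, as its integrand is.

Third, $\sigma$ is nondecreasing for $z\ge\max\{c,0\}$. Its derivative has the sign of $\int_0^1s^2\sinh(2sz-c)\,ds$. For $c\le0$ the integrand is nonnegative. For $z\ge c>0$ the integral is at least $\int_0^1s^2\sinh((2s-1)c)\,ds$, which is nonnegative by pairing $s$ with $1-s$.

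Let $z$ be the point of $[v,u]$ closest to $c$. The three facts give $\tau(v)\le\tau(z)\le\sigma(z)\le\sigma(u)$.
\end{proof}

\subsection{Binary symmetric channels}
Write the input as $X\in\{-1,1\}$. If it has mean $\mu$, then $Y_i\sim\mathsf B_{\theta_i\mu}$. By Lemma~\ref{lem:two}, the channel is $\alpha$-less-noisy with $\alpha=\theta_2^2/\theta_1^2$.

From \eqref{nofb} and \eqref{sdpi} we get $\pi(0,0)\ge\alpha$. Now let $U$ and $X$ be uniform signs with correlation $\epsilon$. Then $I(U;Y_i)\sim\theta_i^2\epsilon^2/2$ as $\epsilon\to0$, and $I(X;Y_2|U)=C_2-I(U;Y_2)$. So $\pi(0,0)=\alpha$, which is Statement~1 of Theorem~\ref{th3}. Statement~2 follows from this and Theorem~\ref{th2}.

For Statement~3, the uniform input achieves $C_2$ and satisfies \eqref{cond}, so we evaluate \eqref{formula}. Let
\[
\psi(z):=\sum_{k\ge1}\frac{z^k}{2k(2k-1)}.
\]
Then $I(X;Y_i)=\psi(\theta_i^2)-\psi(\theta_i^2\mu^2)$ and $d_i=4\theta_i^2\psi'(\theta_i^2)$. As $\psi$ is convex, $I(X;Y_1)\le\frac{d_1}4\Var(X)$ for every input pmf. Applying this given $Y_2$,
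\[
I(X;Y_1|Y_2)\le\frac{d_1}4\,\Omega,
\]
where
\[
\Omega:=\E\Var(X|Y_2)=\frac{(1-\mu^2)(1-\theta_2^2)}{1-\theta_2^2\mu^2}.
\]
The coefficients of $\psi'$ decrease, so $(1-z)\psi'(z)$ is decreasing on $[0,1)$. This and convexity give
\[
I(X;Y_2)\ge\theta_2^2(1-\mu^2)\,\psi'(\theta_2^2\mu^2)\ge\frac{d_2}4\,\Omega .
\]
So the ratio in \eqref{formula} is at least $d_2/(d_1+d_2)$. It tends to this value when $\Pr(X=1)=\epsilon\to0$, because then $I(X;Y_2)\sim\epsilon d_2$ and $I(X;Y_1Y_2)\sim\epsilon(d_1+d_2)$.

\subsection{Binary erasure channels}
Put $e_i:=1-\delta_i$. Here $I(U;Y_2)=e_2I(U;X)$ and $I(X;Y_1Y_2|U)=(1-\delta_1\delta_2)H(X|U)$. So $\cE$ is the triangle below the line \eqref{line}. The uniform input achieves $C_2$ and satisfies \eqref{cond}, and Statement~1 of Theorem~\ref{th4} follows from \eqref{sandwich} and $\cC(r_1,r_2)\subseteq\cE$.

For Statement~2, assume $e_2\ge4e_1$. Condition \eqref{aln} can fail when $P'$ is nearly deterministic, so we return to \eqref{comb} and \eqref{Ga} with $\alpha=K=2$. Put $h_a:=H(X|A=a)$. We claim that
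\begin{equation}\label{claim}
G_a\le(e_2-2e_1)(\log2-h_a).
\end{equation}
If $h_a\le\frac23\log2$, then
\begin{align*}
G_a&\le I(B;Y_1|A=a)-I(B;Y_1|X,A=a)\\
&\le I(X;Y_1|A=a)=e_1h_a\le2e_1(\log2-h_a),
\end{align*}
which implies \eqref{claim}. Otherwise $q:=P_a(1)$ lies in $(1/6,5/6)$. With $p:=P_{ab}(1)$, the bound $D_2\le\chi^2$ and Pinsker's inequality give
\begin{align*}
D_2(P_{ab}W_1\|P_aW_1)&\le\frac{e_1(p-q)^2}{q(1-q)}\le2e_2(p-q)^2\\
&\le D(P_{ab}W_2\|P_aW_2).
\end{align*}
Then $G_a\le0$ by \eqref{Ga}, and \eqref{claim} holds again.

Let $\xi:=\log2-H(X|A)$. By \eqref{o1}, $R_1-\epsilon\le e_1\xi$. By \eqref{comb} and \eqref{claim},
\begin{align*}
2(R_2-\epsilon)&\le I(X;Y_2)+I(X;Y_2|A)+(e_2-2e_1)\xi\\
&\le2C_2-2e_1\xi .
\end{align*}
Hence $R_1+R_2\le C_2+2\epsilon$ for every $\epsilon>0$.

\subsection{The thresholds}
Fix $p_2$. Let $\mathcal G$ be the set of $p_1\in(p_2,1/2)$ for which feedback from Receiver~1 alone increases the sum-capacity. By Remark~\ref{rem:ts}, $\mathcal G$ is the same for all positive feedback rates.

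If $p_1\in\mathcal G$ and $p_2<p_1'<p_1$, then $p_1'\in\mathcal G$. Indeed, Receiver~1 can add independent noise to its outputs and run the code for $p_1$. Some fixed realization of this noise does at least as well as the average.

To see that $\mathcal G$ is nonempty, apply Theorem~\ref{th1} with the receivers exchanged and the uniform input. Feedback from Receiver~1 then achieves the sum-rate
\[
(1-\gamma_0)C_1+\gamma_0I(X;Y_1Y_2).
\]
The corresponding $\eta$ is continuous in $p_1$ and positive at $p_1=p_2$. So by \eqref{gamma0}, one $\gamma_0$ serves all $p_1$ near $p_2$. As $p_1\downarrow p_2$, we have $C_1\to C_2$, while $I(X;Y_1Y_2)$ tends to a limit above $C_2$. Hence $\mathcal G$ contains all $p_1>p_2$ close enough to $p_2$.

By Statement~2 of Theorem~\ref{th3}, $\mathcal G$ contains no $p_1$ with $\theta_2^2\ge2\theta_1^2$. Taking $p^*:=\sup\mathcal G$ proves Statement~4. Statement~3 of Theorem~\ref{th4} follows in the same way, with added erasures in place of added noise and Statement~2 of that theorem as the upper bound.

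\section{Extension: Noisy Feedback}
Suppose that each feedback link is a discrete memoryless channel over which the receiver may code, with noise independent of the forward channel. If Receiver~2's link has positive capacity, \eqref{sandwich} still holds for some $\gamma>0$. Between Phases~2 and~3, insert a point-to-point transmission to Receiver~2. Its length is a multiple of $m$ large enough for $(J,y^n)$ to cross the feedback link reliably in the meantime.

The converses for feedback from Receiver~1 also remain valid. A transmitter with perfect feedback can simulate the noisy link, and can fix the best realization of the simulated noise.

\end{document}
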